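# Logarithmic Shannon Bounds on High-Resolution Gray-Wyner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between the common rate and the private sum-rate of the Gray-Wyner network is considered under mean-squared error. Sula and Gastpar bounded it by comparing the source with a Gaussian of the same covariance. We show that a second family of reference sources, Cauchy pairs coupled by a Riesz kernel, gives bounds of the same form, with logarithmic moments in place of the covariance. For sources with finite differential entropy and finite logarithmic moments, the lower bound holds at every distortion and the upper bound holds in the high-resolution limit. In that limit the bounds meet along the entire curve for the reference sources, in every dimension. For their location-scale mixtures the lower bound is attained on part of the curve, which determines Wyner's common information.

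## I. Introduction

In the network of Gray and Wyner [1], one encoder describes a correlated pair $(X,Y)$ to two decoders through a common link and two private links. The rate region is known up to a non-convex optimization over an auxiliary variable, and few continuous sources are known for which this optimization can be solved. For Gaussian sources, partial results appear in [2], [3], the sum-rate trade-off in [4], and the full region in [5] and the references therein. The recent refinements [6], [7] also concern Gaussian sources. Yang and Chen [8] found Wyner's common information [9] for two observations of an arbitrary variable in Gaussian noise, and [10] gives a lower bound for general densities.

Sula and Gastpar [11] proved that the sum-rate trade-off of a scalar pair lies below that of the Gaussian pair with the same covariance, and falls short of it by at most the relative entropy between the two sources. Their lower bound is tight on part of the curve for additive Gaussian "channel" sources.

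In Shannon's point-to-point bounds, the Gaussian is dictated by the squared error. The bounds of [11], however, depend on the distortion $\Delta$ and the private sum-rate $R_p$ only through $\Delta e^{R_p}$. They therefore persist as $\Delta\to0$, where the problem involves entropies alone. This raises a question: *is the Gaussian the only reference source for which such two-sided bounds hold and meet?* We show that it is not.

- We prove lower and upper bounds in terms of logarithmic moments for sources in $\mathbb R^d$ with finite differential entropy and finite logarithmic moments. The gap is at most the relative entropy to a reference density that we call a Riesz source. The lower bound holds for all $\Delta$, and the upper bound holds as $\Delta\to0$.
- For Riesz sources the bounds meet. We obtain the whole high-resolution curve in closed form, with a polynomial error bound at positive distortion. To our knowledge, the whole curve was previously available for continuous sources only in cases that reduce to Gaussian or discrete ones.
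- For location-scale mixtures of Riesz sources we compute part of the high-resolution curve and Wyner's common information. This covers two observations of a variable in independent Cauchy noises with a common random scale, under logarithmic moment conditions.

The converse rests on Lieb's sharp Hardy-Littlewood-Sobolev inequality [12]. Passing from such a functional inequality to an entropy inequality is standard [13], and Yu [5] uses hypercontractivity in this way for the Gaussian network. The main additional step is to construct an auxiliary variable under which *every* conditional law is extremal for Lieb's inequality. It is a Brownian motion in hyperbolic space, stopped at a suitable random time.

### A. Organization

Section II states the problem, and Section III identifies its high-resolution limit. Section IV introduces the Riesz sources and gives the bounds. Section V evaluates them for Riesz sources, and Section VI treats location-scale "channel" sources. The proofs are in the appendices.

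## II. Problem Statement

Let $X$ and $Y$ take values in $\mathbb R^d$, $d\ge1$. Logarithms are natural, and auxiliary variables take values in Polish spaces. We call the source *regular* if it has a density, $h(X,Y)$ is finite, and $\mathbb E\log(1+|X|+|Y|)<\infty$. Then $h(X)$ and $h(Y)$ are finite as well.

The conditional rate-distortion function $R_{X|W}(\Delta)$ is the infimum of $I(X;\hat X|W)$ subject to $\mathbb E|X-\hat X|^2\le d\Delta$. As in [11], we study the single-letter trade-off
$$R_c(R_p)=\inf_{W:\;R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le R_p} I(X,Y;W).\tag{1}$$
This definition does not require finite variances. We also consider the relaxed common information [4],
$$C_\delta(X;Y)=\inf_{W:\;I(X;Y|W)\le\delta}I(X,Y;W).\tag{2}$$
Wyner's common information is $C(X;Y)=C_0(X;Y)$. In both problems it suffices to consider $W$ with $I(X,Y;W)<\infty$. For a regular source, the conditional differential entropies given such a $W$ are finite.

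## III. Shannon Bounds at High Resolution

Define the normalized private sum-rate and the private entropy by
$$H=R_p+d\log(2\pi e\Delta),\qquad S(W)=h(X|W)+h(Y|W),\tag{3}$$
and let
$$F(H)=\inf_{W:\;S(W)\le H}I(X,Y;W).\tag{4}$$

**Lemma 1.** *Let $(X,Y)$ be regular.*

1. *$R_c(R_p)\ge F(H)$ for all $\Delta>0$ and $R_p\ge0$.*
2. *$R_c(R_p)\to F(H)$ as $\Delta\to0$ with $H$ fixed.*
3. *$R_c(R_p)\le R_c(R_p+x)+x$ for $x\ge0$.*
4. *$F$ is finite and convex on $\mathbb R$, with all slopes in $[-1,0]$.*

See Appendix A for the proof. The first two parts are the conditional Shannon lower bound [14] and its asymptotic tightness [15], [16], adapted to (1).

## IV. Main Result

On $\mathbb R^d$ let
$$c(x)=\frac{\kappa}{(1+|x|^2)^d},\qquad \kappa=\frac{\Gamma(d)}{\pi^{d/2}\Gamma(d/2)},\qquad u(x,y)=\frac{|x-y|^2}{(1+|x|^2)(1+|y|^2)}.$$
We call $c$ the Cauchy density; for $d=1$ it is the usual one. Stereographic projection carries $c$ to the uniform law on the unit sphere $S^d$, and $4u$ to the squared chordal distance. Hence $0\le u\le1$, and $u$ has the $\mathrm{Beta}(d/2,d/2)$ law under $c(x)c(y)$.

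For $t<d/2$, the *Riesz source* of order $t$ has density
$$p_t(x,y)=\frac{c(x)\,c(y)\,u(x,y)^{-t}}{Z(t)},\qquad Z(t)=\frac{\Gamma(d/2-t)\,\Gamma(d)}{\Gamma(d-t)\,\Gamma(d/2)}.\tag{5}$$
Negative orders are used only in the proof of Lemma 2. By rotation invariance on the sphere, both marginals of $p_t$ equal $c$. With $\psi$ the digamma function, put
$$L(t)=(\log Z)'(t)=\psi(d-t)-\psi(d/2-t),\qquad \gamma(t)=tL(t)-\log Z(t).\tag{6}$$
Under $p_t$ we have $-\mathbb E\log u=L(t)$ and $I(X;Y)=\gamma(t)$, so $p_t$ is regular. The function $L$ is positive, strictly increasing, and tends to infinity as $t\to d/2$.

For a location and scale $w=(m,b)\in\mathbb R^d\times(0,\infty)$, let $c_w$ and $p_{t,w}$ be the images of $c$ and $p_t$ when $x\mapsto m+bx$ is applied to each argument. The following lemma replaces the splitting of a Gaussian pair into a common part and a less correlated remainder.

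**Lemma 2.** *For $0\le r\le t<d/2$ there is a probability measure $\mu_{t,r}$ on $\mathbb R^d\times(0,\infty)$ such that*
$$p_t(x,y)=\int p_{r,w}(x,y)\,\mu_{t,r}(dw)\quad\text{for almost every }(x,y).\tag{7}$$
*For $0<\alpha<d/2-t$, the moment $\int b^{-2\alpha}\,d\mu_{t,r}$ is bounded uniformly in $r\in[0,t]$.*

See Appendix B for the proof.

For a regular source, $\mathbb E\log|X-Y|$ is finite (Appendix C). Define
$$A=2d\,\mathbb E\log|X-Y|-2\log\kappa,\qquad H_r=A+dL(r),\tag{8}$$
$$G(H)=\max_{0\le r<d/2}\Big\{\frac rd(H-A)-\log Z(r)\Big\}=\begin{cases}0,&H\le H_0,\\ \gamma(r),&H=H_r,\ 0\le r<d/2.\end{cases}\tag{9}$$
The second expression in (9) follows from the convexity of $\log Z$, and it covers every real $H$.

**Theorem 3.** *Let $(X,Y)$ be a regular source with density $p$. For all $\Delta>0$ and $R_p\ge0$,*
$$R_c(R_p)\ \ge\ F(H)\ \ge\ \big[h(X,Y)-H+G(H)\big]^+,\tag{10}$$
*and for $0\le r<d/2$,*
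$$C_{\gamma(r)}(X;Y)\ \ge\ h(X,Y)-H_r+\gamma(r).\tag{11}$$
*Suppose in addition that $-\mathbb E\log u(X,Y)\ge L(0)$, and define $t\in[0,d/2)$ by $L(t)=-\mathbb E\log u(X,Y)$. Then for every fixed $H$,*
$$\lim_{\Delta\to0}R_c(R_p)=F(H)\ \le\ \big[h(X,Y)+D(p\|p_t)-H+G(H)\big]^+.\tag{12}$$

The lower bounds are proved in Appendix C and the upper bound in Appendix D.

*Remark 1.* The additional assumption can always be met by multiplying $X$ and $Y$ by the same small constant, which only translates $F$. Unlike the upper bound of [11], (12) is not claimed at positive distortion.

*Remark 2.* The sum $h(X,Y)+D(p\|p_t)=-\mathbb E\log p_t(X,Y)$ is determined by $\mathbb E\log|X-Y|$ and $\mathbb E\log[(1+|X|^2)(1+|Y|^2)]$. Among regular sources that share these two moments with $p_t$, $t\ge0$, the Riesz source therefore has the largest $F(H)$ for every $H$.

*Remark 3.* For $d=1$ we have $\kappa=1/\pi$ and $L(0)=2\log2$, so (11) gives
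$$C(X;Y)\ge h(X,Y)-2\,\mathbb E\log|X-Y|-2\log(2\pi).\tag{13}$$
This endpoint is a conditional form of the logarithmic Hardy-Littlewood-Sobolev inequality [17], [18]. For unit variances and correlation $\rho\ge0$, the bound of [10] is $h(X,Y)-\log(2\pi e(1-\rho))$. Neither bound dominates the other.

The bound of [10] is better for Gaussian sources. For the bivariate Laplace example of [10], $X-Y$ is Laplace and $2\mathbb E\log|X-Y|=\log(1-\rho)-2\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. There (13) is larger by $1+2\gamma_{\rm E}-\log2\pi\approx0.317$ nats for every $\rho\in[0,1)$.

## V. Riesz Source

When $p=p_t$, the relative entropy in (12) vanishes and the bounds on $F$ coincide. Let $h(c)$ be the differential entropy of $c$, and put
$$\Phi(r)=d\big(L(r)-L(0)\big)-\gamma(r).$$

**Corollary 4.** *Let $(X,Y)\sim p_t$ with $0\le t<d/2$. Then $H_r=2h(c)-d(L(t)-L(r))$ and*
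$$F(H)=\begin{cases}\Phi(t)+H_0-H,&H\le H_0,\\ \Phi(t)-\Phi(r),&H=H_r,\ 0\le r\le t,\\ 0,&H\ge2h(c).\end{cases}\tag{14}$$
*Moreover, $C_{\gamma(r)}(X;Y)=\Phi(t)-\Phi(r)$ for $0\le r\le t$, and in particular $C(X;Y)=\Phi(t)$. If $0<\alpha\le1$ and $\alpha<d/2-t$, there is a constant $J=J(d,t,\alpha)$ such that*
$$F(H)\le R_c(R_p)\le F(H)+J\Delta^\alpha\qquad\text{for all }\Delta>0,\ R_p\ge0.\tag{15}$$

See Appendix F for the proof. For $d=2$ we have $Z(t)=L(t)=1/(1-t)$, and the formulas become elementary:
$$I(X;Y)=\frac t{1-t}-\log\frac1{1-t},\qquad C(X;Y)=\frac t{1-t}+\log\frac1{1-t}.$$

*Remark 4.* Separate bijections of $X$ and $Y$ leave $C_\delta$ unchanged. If they preserve regularity, they only translate $F$. For $d=1$, the substitution $x\mapsto\tan\pi x$ thus gives the whole high-resolution curve of the bounded source with uniform marginals and density
$$|\sin\pi(x-y)|^{-2t}/Z(t)\quad\text{on }(-\tfrac12,\tfrac12)^2,\qquad0\le t<\tfrac12 .$$

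No such bijections turn $p_t$, $t>0$, into a Gaussian source or an additive Gaussian "channel" source with nonsingular noise. For those sources the ratio $p(x,y)/(p(x)p(y))$ is bounded on products of large balls. For $p_t$ it is essentially unbounded on every product of two sets of probability above $1/2$, because the two sets overlap in positive measure and $u\le|x-y|^2$.

*Remark 5.* The Gaussian curve is the limit of (14) as $d\to\infty$. For $t=d\rho/(1+\rho)$ with $0\le\rho<1$ fixed, Stirling's formula gives
$$L(t)\to\log\frac2{1-\rho},\qquad\frac{\gamma(t)}d\to\frac12\log\frac1{1-\rho^2},\qquad\frac{\Phi(t)}d\to\frac12\log\frac{1+\rho}{1-\rho}.$$
Hence $F/d$ tends to the formula of [4], [11], with $e^{(H-2h(c))/d}$ in the role of $\Delta e^{R_p}$.

## VI. Location-Scale "Channel" Source

Consider the model
$$X=M+BX',\qquad Y=M+BY',\tag{16}$$
where $(X',Y')\sim p_s$ for some $0\le s<d/2$. The pair $(M,B)\in\mathbb R^d\times(0,\infty)$ is independent of $(X',Y')$, and its law is arbitrary subject to $\mathbb E\log(1+|M|)+\mathbb E|\log B|<\infty$. The source is regular, since its logarithmic moments are finite and $h(X,Y)\ge h(X,Y|M,B)>-\infty$.

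**Theorem 5.** *For the source (16),*
$$F(H)=h(X,Y)-H+G(H)\qquad\text{for all }H\le H_s,\tag{17}$$
*and (11) holds with equality for $0\le r\le s$. In particular, $C(X;Y)=h(X,Y)-H_0$. At the end of the range, $F(H_s)=I(X,Y;M,B)$.*

See Appendix E for the proof. For $s=0$ the two noises are independent and Cauchy, and the theorem gives
$$C(X;Y)=I(X,Y;M,B).$$
This is the Cauchy counterpart of the result of [8], and it also allows the noise level to be random. For general $(M,B)$ we do not determine $F$ beyond $H_s$.

## Appendix A: Proof of Lemma 1

Part 1 follows from the conditional Shannon lower bound $R_{X|W}(\Delta)\ge h(X|W)-\frac d2\log(2\pi e\Delta)$ and the same bound for $Y$.

The function $F$ is nonincreasing by definition and convex by time sharing. If $W$ quantizes $X$ into $k$ equiprobable cells, then $I(X,Y;W)=\log k$ and $S(W)\le h(X)+h(Y)-\log k$. So $F$ is finite on $\mathbb R$, and hence continuous.

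For part 2, fix $\epsilon>0$ and choose $W$ with $S(W)\le H-\epsilon$ and $I(X,Y;W)\le F(H-\epsilon)+\epsilon$. Let $N\sim\mathcal N(0,\Delta I_d)$ be independent of $(X,Y,W)$. The choice $\hat X=X+N$ gives
$$R_{X|W}(\Delta)\le h(X+N|W)-\tfrac d2\log(2\pi e\Delta).\tag{18}$$
Write
$$h(X+N|W)=-\mathbb E\log c(X+N)-D(P_{X+N,W}\|c\otimes P_W).$$
As $\Delta\to0$, the first term tends to $-\mathbb E\log c(X)$ by dominated convergence, and the relative entropy is lower semicontinuous under weak convergence. Thus $\limsup h(X+N|W)\le h(X|W)$, and likewise for $Y$. It follows that $W$ is feasible in (1) for all small $\Delta$. Letting $\epsilon\to0$ and using part 1 proves part 2.

For part 3, let $W$ be feasible at $R=R_p+x>0$. Given $W$, generate $\hat X$ from $X$ and $\hat Y$ from $Y$ by independent test channels that meet the distortion constraints with total rate at most $R+\epsilon$. The variable $W'=(W,\hat X,\hat Y)$ needs no private rate, and $I(X,Y;W')\le I(X,Y;W)+R+\epsilon$. Use $W'$ with probability $x/R$ and $W$ otherwise, and let $\epsilon\to0$.

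Finally, parts 2 and 3 give $F(H)\le F(H+x)+x$, which completes part 4. ∎

## Appendix B: Proof of Lemma 2

We regard location and scale as coordinates on hyperbolic space, as McCullagh [19] does for Cauchy laws. The factorization into resolvents below is modeled on Berezin's product formula on the hyperbolic plane [20]; see [21] for the related kernels in higher dimensions.

For $w=(m,b)$ and $s<d/2$, let
$$u_w=\frac{b^2|x-y|^2}{(b^2+|x-m|^2)(b^2+|y-m|^2)}\le1,\qquad\nu_s=1-\frac sd,\qquad K_s=\kappa^{-2s/d}Z(s).$$
Since $c_w(x)=\kappa b^d(b^2+|x-m|^2)^{-d}$, we have
$$c_w(x)c_w(y)=\kappa^2u_w^{\,d}\,|x-y|^{-2d},\tag{19}$$
and therefore
$$p_{s,w}(x,y)=\frac{\kappa^2\,u_w^{\,d-s}}{Z(s)\,|x-y|^{2d}}=\frac{\big(c_w(x)c_w(y)\big)^{\nu_s}}{K_s\,|x-y|^{2s}}.\tag{20}$$

### A. A differential identity

Fix $x\ne y$. Let $\nabla$ be the Euclidean gradient in $w\in\mathbb R^{d+1}$, and let
$$\mathcal L=b^2\nabla^2-(d-1)\,b\,\partial_b$$
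be the hyperbolic Laplacian. Put $v_x=(m-x,b)$ and $\phi_x=\log b-\log|v_x|^2$, so that $u_w=|x-y|^2e^{\phi_x+\phi_y}$.

Direct differentiation gives $\mathcal L\log b=-d$ and $\mathcal L\log|v_x|^2=0$, so $\mathcal L\phi_x=-d$. With $e_{d+1}$ the last unit vector, $b\nabla\phi_x=e_{d+1}-2bv_x/|v_x|^2$. This vector has length one, and
$$|b\nabla\phi_x-b\nabla\phi_y|^2=\frac{4b^2|v_x-v_y|^2}{|v_x|^2|v_y|^2}=4u_w.$$
The parallelogram law gives $|b\nabla(\phi_x+\phi_y)|^2=4-4u_w$. From $\mathcal Le^f=e^f(\mathcal Lf+|b\nabla f|^2)$ we obtain
$$\mathcal Lu_w^a=2a(2a-d)\,u_w^a-4a^2u_w^{a+1}.$$
Take $a=d-s$, and use (20) together with $Z(s-1)/Z(s)=(d/2-s)/(d-s)$. The result is
$$\mathcal Lp_{s,w}=\lambda(s)\,(p_{s,w}-p_{s-1,w}),\qquad\lambda(s)=4(d-s)(d/2-s).\tag{21}$$
The function $\lambda$ is positive and decreasing on $s<d/2$.

### B. Lowering the order by one

Let $V_\tau=(M_\tau,B_\tau)$ be the diffusion with generator $\mathcal L$, started at $(0,1)$. Explicitly,
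$$B_\tau=\exp(\sqrt2\,\beta_\tau-\tau d),\qquad M_\tau=\sqrt2\int_0^\tau B_\sigma\,\mathrm d\beta'_\sigma,\tag{22}$$
where $\beta$ and $\beta'$ are independent standard Brownian motions in $\mathbb R$ and $\mathbb R^d$. For a finite random time $T$ independent of $V$, define the probability density
$$Q[T,s](x,y)=\mathbb E\,p_{s,V_T}(x,y).$$
It depends on $T$ only through its law, and $Q[0,s]=p_s$.

For fixed $x\neq y$, the functions $w\mapsto p_{s,w}$ and $w\mapsto p_{s-1,w}$ are smooth and bounded, by (20). By (21) and Itô's formula,
$$e^{-\lambda(s)\tau}p_{s,V_\tau}+\int_0^\tau\lambda(s)e^{-\lambda(s)\sigma}p_{s-1,V_\sigma}\,\mathrm d\sigma$$
is a bounded martingale for any starting point $w$. Letting $\tau\to\infty$ gives $p_{s,w}=\mathbb E_w\,p_{s-1,V_{E_s}}$, where $E_s$ is an independent exponential time of rate $\lambda(s)$. The Markov property then yields
$$Q[T,s]=Q[T+E_s,\,s-1].\tag{23}$$

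### C. Lowering the order from $t$ to $r$

All random times below are independent of each other and of $V$. For $k\ge0$, let $T_k$ be zero with probability $\lambda(t-k)/\lambda(r-k)\le1$, and otherwise exponential with rate $\lambda(t-k)$. Its Laplace transform is
$$\mathbb Ee^{-zT_k}=\frac{\lambda(t-k)}{\lambda(t-k)+z}\cdot\frac{\lambda(r-k)+z}{\lambda(r-k)},$$
so $T_k+E_{r-k}$ has the law of $E_{t-k}$. Put $T^{(n)}=\sum_{k<n}T_k$ and $\Sigma_n=\sum_{k<n}E_{t-k}$. Applying (23) $n$ times gives
$$p_t=Q[\Sigma_n,t-n],\qquad Q[T^{(n)},r]=Q[\Sigma_n,r-n].$$
Consequently,
$$\|p_t-Q[T^{(n)},r]\|_1^2\le\|p_{t-n}-p_{r-n}\|_1^2\tag{24}$$
$$\le D(p_{t-n}\|p_{r-n})+D(p_{r-n}\|p_{t-n})\tag{25}$$
$$=(t-r)\big(L(t-n)-L(r-n)\big),\tag{26}$$
where (24) holds because the two mixtures have the same mixing law and affine maps preserve $L^1$ distances between densities; (25) is Pinsker's inequality; and (26) follows from (5) and (6). By (6), $L(s)\to0$ as $s\to-\infty$, so (26) tends to zero.

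Since $\sum_k1/\lambda(t-k)<\infty$, the time $T=\sum_kT_k$ is almost surely finite. By path continuity and bounded convergence, $Q[T^{(n)},r]\to Q[T,r]$ at every point with $x\ne y$. Hence $p_t=Q[T,r]$ almost everywhere. This is (7), with $\mu_{t,r}$ the law of $V_T$.

For the moment bound, let $z=4\alpha(\alpha+d/2)$. If $0<\alpha<d/2-t$, then $z<\lambda(t)$. Each $T_k$ is stochastically smaller than $E_{t-k}$, so (22) gives
$$\mathbb EB_T^{-2\alpha}=\mathbb Ee^{zT}\le\prod_{k\ge0}\Big(1-\frac z{\lambda(t-k)}\Big)^{-1}<\infty.$$
The product does not depend on $r$. ∎

## Appendix C: Proof of Theorem 3, Lower Bound

We first check that $A$ is finite. For $0<s<d/2$,
$$\log\frac{p}{p_s}=\log p-\log\big(c(x)c(y)\big)+s\log u+\log Z(s).$$
The negative part of the left side is integrable under $p$, as it is for any log-likelihood ratio. The first two terms on the right are integrable by regularity. Since $u\le1$, it follows that $\log u(X,Y)$ is integrable, and hence so is $\log|X-Y|$.

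We use Lieb's theorem [12] in the following form. *For $0<r<d/2$ and probability densities $f,g$ on $\mathbb R^d$,*
$$\iint\frac{f(x)^{\nu_r}g(y)^{\nu_r}}{|x-y|^{2r}}\,dx\,dy\le\pi^r\,\frac{\Gamma(d/2-r)}{\Gamma(d-r)}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{1-2r/d}=K_r.\tag{27}$$
For $r=0$ the inequality is trivial. Put
$$\Lambda_r=\log K_r+2r\,\mathbb E\log|X-Y|=\frac rdA+\log Z(r)=\frac rdH_r-\gamma(r).\tag{28}$$
By (9),
$$\max_{0\le r<d/2}\{-\nu_rH-\Lambda_r\}=-H+G(H).\tag{29}$$

Let $I(X,Y;W)<\infty$, and write $q$ for the conditional densities given $W$. Then
$$h(X,Y|W)-\nu_rS(W)-2r\,\mathbb E\log|X-Y|=\mathbb E\log\frac{q(X|W)^{\nu_r}q(Y|W)^{\nu_r}}{q(X,Y|W)\,|X-Y|^{2r}}\le\log K_r,$$
where the inequality follows from Jensen's inequality and (27), applied for each value of $W$. Equivalently,
$$I(X,Y;W)+\nu_rS(W)\ge h(X,Y)-\Lambda_r.\tag{30}$$
Inserting $S(W)\le H$ and maximizing over $r$ by (29) proves the second inequality in (10). The first is part 1 of Lemma 1.

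For (11), let $r>0$ and $I(X;Y|W)\le\gamma(r)$. Then $S(W)\le h(X,Y)-I(X,Y;W)+\gamma(r)$. Substituting this and (28) into (30) gives
$$\frac rd\,I(X,Y;W)\ge\frac rd\big(h(X,Y)-H_r+\gamma(r)\big).$$
This proves (11) for $r>0$. The case $r=0$ follows from $C\ge C_{\gamma(r)}$ by letting $r\downarrow0$. ∎

## Appendix D: Proof of Theorem 3, Upper Bound

Let $h^*=-\mathbb E\log p_t(X,Y)=h(X,Y)+D(p\|p_t)$. By (19), (20) and the choice of $t$,
$$H_t=-\mathbb E\log\big(c(X)c(Y)\big)\ge h(X)+h(Y),\qquad h^*=\nu_tH_t+\Lambda_t.\tag{31}$$

### A. A test channel for each slope

Fix $r\in[0,t]$. We apply to the given source the channel
$$P(dw|x,y)=\frac{p_{r,w}(x,y)}{p_t(x,y)}\,\mu_{t,r}(dw).$$
By Lemma 2, this is a probability kernel for almost every $(x,y)$.

The variable $\log\big(p_{r,W}(X,Y)/p_t(X,Y)\big)$ is integrable. Its negative part is integrable because it is a log-likelihood ratio, and its positive part is integrable by (20) and $u_W\le1$. By (20) again, $\log\big(c_W(X)c_W(Y)\big)$ is integrable. Now
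$$I(X,Y;W)\le\mathbb E\log\frac{p_{r,W}(X,Y)}{p_t(X,Y)}\tag{32}$$
$$=h^*-\Lambda_r+\nu_r\,\mathbb E\log\big(c_W(X)c_W(Y)\big)\tag{33}$$
$$\le h^*-\Lambda_r-\nu_rS(W),\tag{34}$$
where (32) holds because the two sides differ by $D(P_W\|\mu_{t,r})$; (33) follows from (20) and (28); and (34) follows from $h(X|W)\le-\mathbb E\log c_W(X)$ and the same bound for $Y$.

### B. From slopes to the curve

If $H\ge H_t$, a constant $W$ is feasible by (31), so $F(H)=0$. Suppose that $H<H_t$. By Lemma 1, $F$ has a subgradient $-\nu$ at $H$ with $0\le\nu\le1$. Every $W$ with $I(X,Y;W)<\infty$ satisfies
$$I(X,Y;W)\ge F(S(W))\ge F(H)-\nu\,(S(W)-H),$$
that is,
$$F(H)\le I(X,Y;W)+\nu S(W)-\nu H.\tag{35}$$

If $\nu\ge\nu_t$, then $\nu=\nu_r$ for some $r\in[0,t]$. Combining (34) and (35) gives $F(H)\le h^*-\Lambda_r-\nu_rH$.

If $\nu<\nu_t$, take $W$ constant in (35). By (31),
$$F(H)\le\nu(H_t-H)\le\nu_t(H_t-H)=h^*-\Lambda_t-\nu_tH.$$

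In both cases (29) gives $F(H)\le h^*-H+G(H)$. Together with part 2 of Lemma 1, this proves (12). ∎

## Appendix E: Proof of Theorem 5

Fix $r\in[0,s]$. By Lemma 2 we can realize the noise as $X'=M'+B'X''$ and $Y'=M'+B'Y''$, where $(M',B')\sim\mu_{s,r}$, $(X'',Y'')\sim p_r$ and $(M,B)$ are mutually independent. Let
$$W=(M+BM',\ BB').$$
Given $W=w$, the source has density $p_{r,w}$. Hence $I(X;Y|W)=\gamma(r)$.

The variable $\log(BB')=\log|X-Y|-\log|X''-Y''|$ is integrable, and
$$S(W)=2h(c)+2d\,\mathbb E\log(BB')\tag{36}$$
$$=dL(r)-2\log\kappa+2d\,\mathbb E\log|X''-Y''|+2d\,\mathbb E\log(BB')\tag{37}$$
$$=H_r,\tag{38}$$
where (36) holds because both conditional marginals are $c_W$; (37) follows by taking the expected logarithm of (19), at $w=(0,1)$, under $p_r$; and (38) follows from (8). Therefore
$$I(X,Y;W)=h(X,Y)-S(W)+I(X;Y|W)=h(X,Y)-H_r+\gamma(r).$$
This attains the lower bound on $F(H_r)$ in (10), as well as the bound (11).

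For $H<H_0$, part 4 of Lemma 1 gives $F(H)\le F(H_0)+H_0-H=h(X,Y)-H$, which again matches (10). Finally, for $r=s$ we may take $(M',B')=(0,1)$, so that $W=(M,B)$. ∎

## Appendix F: Proof of Corollary 4

For $p=p_t$, (31) gives $H_t=2h(c)$, and the formula for $H_r$ follows from (8). Also $h(X,Y)=H_t-\gamma(t)$. Theorem 5 with $s=t$ and $(M,B)=(0,1)$ gives the first two lines of (14) and the value of $C_{\gamma(r)}$. A constant $W$ gives the third line.

The lower bound in (15) is part 1 of Lemma 1. For the upper bound, take $W\sim\mu_{t,r}$ as in Appendix E, and write $B'$ for its scale. With $N$ as in (18), Jensen's inequality gives
$$\mathbb E\log\big(b^2+|x+N-m|^2\big)\le\log\big(b^2+|x-m|^2\big)+\log\big(1+d\Delta/b^2\big).$$
Since $X$ has conditional density $c_W$, it follows that
$$h(X+N|W)\le-\mathbb E\log c_W(X+N)\le h(X|W)+\frac d\alpha(d\Delta)^\alpha\,\mathbb E\big[(B')^{-2\alpha}\big],$$
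where we used $\log(1+z)\le z^\alpha/\alpha$ for $0<\alpha\le1$. By Lemma 2, the last term is at most $J\Delta^\alpha/2$, with $J$ independent of $r$. The same bound holds for $Y$. By (18) and (38), $W$ is feasible in (1) at the private sum-rate
$$R_p+(H_r-H)+J\Delta^\alpha.$$

If $H\le H_t$, choose $r\in[0,t]$ with $H_r=\max\{H,H_0\}$. Part 3 of Lemma 1 and (14) give
$$R_c(R_p)\le F(H_r)+H_r-H+J\Delta^\alpha=F(H)+J\Delta^\alpha.$$
If $H>H_t$, choose $r=t$. Then $W$ is constant and feasible at $R_p+J\Delta^\alpha$, so part 3 of Lemma 1 gives $R_c(R_p)\le J\Delta^\alpha$. ∎
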